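# On the critical window and the frozen samples of the Gaussian Directed Polymer on the Cayley Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the directed polymer of length $N$ on the binary Cayley tree with Gaussian bond energies. At the freezing temperature, Monthus and Garel measured two unexpected exponents for the Boltzmann weights $w_i$: (i) a finite-size exponent $\nu'=1$ for the moments $Y_k=\sum w_i^k$, instead of the thermodynamic value $\nu=2$; (ii) a singularity exponent $\sigma\simeq1.5$ for the largest weight near $1$. We ask whether these are true critical exponents, and prove that neither is. When $N\to\infty$ and $T\to T_c$ in any manner, we obtain for every $k>1$
$$\overline{Y_k}\sim \frac{C_k}{N L(\alpha)},\qquad \alpha=\sqrt N\,\frac{\beta^2-\beta_c^2}{2\beta},\qquad L(\alpha)=\int_0^\infty z\,e^{-z^2/2-\alpha z}\,dz .$$
This proves the observed $1/N$ decay at $T_c$, but the only scaling variable is the one with $\nu=2$. The reason is that $\overline{Y_k}$ vanishes quadratically, not linearly, from the frozen side. In the same limit we find the law of the macroscopic weights in the rare samples that are still frozen. The limiting weight density is log-normal near $w=1$, with a constant given by the Erdős–Borwein series.

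## I. Introduction

The Directed Polymer on a Cayley Tree (DPCT) [1] and the Random Energy Model (REM) [2] freeze in the same way at the thermodynamic level. Monthus and Garel [3] compared their weight statistics at $T_c$. In the REM, $\overline{Y_k}$ vanishes linearly as $T\to T_c^-$ and decays as $N^{-1/2}$ at $T_c$, as expected from $\nu=2$. For the DPCT, their simulations gave $\overline{Y_k}\propto N^{-1}$ and $e^{\overline{\ln Y_k}}\propto N^{-k}$. They attributed this to a second exponent $\nu'=1$, which had appeared in the study of the free energy [4]. They also fitted the density of the largest weight by $(1-w_{max})^\sigma$, with $\sigma\simeq1.5$.

Does the tree really have a second, narrower critical window $|T-T_c|\sim1/N$ for its weights, and what is $\sigma$? To answer, we compute the weight statistics in the whole critical region.

Much is now known about typical samples. The partition function has been determined at $T_c$ [5], below $T_c$ [6], and along every sequence $T\to T_c$ by Pain [7], whose theorem is our main input. Below $T_c$, the REM weights describe clusters of neighbouring paths [8,9]. But the averages $\overline{Y_k}$ come from samples of vanishing probability, which these limit theorems do not see.

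The closest results on averages concern overlaps:

- For branching Brownian motion at fixed high temperature, Chataignier and Pain [10] find the mean overlap, up to constants when $T$ is close to $T_c$. Their exponential rate agrees with our $\alpha^2/2$.
- For the same model, Bonnefont, Pain and Zindy [11] let $N\to\infty$ first and then $T\to T_c^-$. They show that the clusters change the order of magnitude of the two-temperature overlap.
- Derrida and Mottishaw [12] predict the finite-size distribution of overlaps $0<q<1$.

The comparison between free energy and replica overlap [13] can also give the order of $\overline{Y_2}$ after summation over $N$. I have not found the results below in the literature, even at $T=T_c$. The method is to view the tree from one leaf as a decorated random walk, as in Cortines, Hartung and Louidor [14].

Section II fixes the notation and states the known results that are used. Averaged and typical values are treated in Sections III and IV. Section V describes the frozen samples, and Section VI the region $w_{max}\simeq1$. Section VII concludes. Two technical estimates are proved in the Appendices.

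## II. Model and observables

### A. Reminder on the model

Each bond of the rooted binary tree carries an independent standard Gaussian energy. Let $E(i)$ be the energy of the path from the root to a vertex $i$ of depth $|i|$. The $2^N$ leaves have weights $w_i=e^{-\beta E(i)}/Z_N$. Their mean density $f_{N,T}$ satisfies $\overline{Y_k}=\int_0^1w^kf_{N,T}(w)\,dw$. The transition is at $\beta_c=\sqrt{2\ln2}$.

The **critical limit** means $N\to\infty$ and $T\to T_c$, with no relation between the two; $T=T_c$ is allowed. We set
$$b=\frac{T_c}{T},\qquad \alpha=\alpha_N=\frac{\beta_c\sqrt N}{2}\Big(b-\frac1b\Big),\qquad L(\alpha)=\int_0^\infty z\,e^{-z^2/2-\alpha z}dz. \tag{1}$$
One has $L(0)=1$, $L\sim\alpha^{-2}$ at $+\infty$, and $L\sim\sqrt{2\pi}\,|\alpha|e^{\alpha^2/2}$ at $-\infty$. In particular, $NL(\alpha)\to\infty$ in the critical limit.

Throughout, $b$ lies in a small fixed neighbourhood of $1$, and constants $C$ do not depend on $N$ or $b$. We write $x_\pm=\max(\pm x,0)$.

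### B. Reminder on the partition function

Put $V(i)=\beta_cE(i)+\beta_c^2|i|$ and $W_n(b)=\sum_{|i|=n}e^{-bV(i)}$, so that $w_i=e^{-bV(i)}/W_N(b)$. We use three published results.

**(K1)** Almost surely $W_n(1)\to0$ and $\sum_{|i|=n}V(i)e^{-V(i)}\to D\in(0,\infty)$ [15]. Moreover, $\mathbb E[D;D\le t]\sim\ln t$ as $t\to\infty$ ([16], Theorem 2.1).

**(K2)** Let $c_0=\sqrt{2/\pi}/\beta_c$. If $b=b_n\to1$, then in probability ([5] and [7], Theorem 1.1)
$$\frac{W_n(b)}{D}\sim\begin{cases}c_0\,n^{-3b/2}\,[\beta_c(b-1)]^{-2}&\text{if }\alpha_n\to+\infty,\\ c_0\,n^{-1/2}L(a)&\text{if }\alpha_n\to a\in\mathbb R,\\ 2(1-b)\,e^{n\beta_c^2(1-b)^2/2}&\text{if }\alpha_n\to-\infty.\end{cases}$$

**(K3)** The sequence $\min_{|i|=n}V(i)-\frac32\ln n$ is tight [15], and so is $n^{3p/2}W_n(p)$ for fixed $p>1$ [6].

### C. A centering valid in the three regimes

Let $v=\beta_c^2(1-b)_+^2/(2b)$ and $\theta=1+v/\beta_c^2$. A direct computation gives
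$$N\Big(v+\frac{v^2}{2\beta_c^2}\Big)=\frac{\alpha_-^2}{2}. \tag{2}$$
Define $\tilde L(\alpha)=L(\alpha)e^{-\alpha_-^2/2}$, $m_0=0$, and $e^{-m_n}=c_0n^{-1/2}\tilde L(\alpha_n)$ for $n\ge1$. Then (K2) implies that, in the critical limit,
$$X_n:=e^{m_n-nv}\,W_n(b)^{1/b}\longrightarrow D\quad\text{in probability.} \tag{3}$$
It suffices to check this along subsequences lying in one of the three regimes. In the two outer ones, use $|b-1|^{1/b}\sim|b-1|$. In the middle one, use $(b-1)\ln n\to0$ and $nv^2\to0$.

The sequence $m_n$ varies slowly. For $a>0$, the function $L(a)$ decreases, while $a^2L(a)=\int_0^\infty ze^{-z-z^2/2a^2}dz$ increases. Likewise $\tilde L(-a)=\int(a+z)_+e^{-z^2/2}dz$ increases, while $\tilde L(-a)/a$ decreases to $\sqrt{2\pi}$. Therefore
$$|m_1|\le C,\qquad 0\le m_n-m_j\le\tfrac32\ln(n/j)\quad(1\le j\le n). \tag{4}$$
For $b<1$ we also get $e^{-m_n}\ge1-b$. Hence $(\theta-1)m_N\to0$ in the critical limit.

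By (3), and by continuity in $b$ for small $n$, Lemma A of Appendix A applies to $X_n$. Uniformly in $n$, $b$ and $t\ge0$,
$$\mathbb P(\ln X_n>t)\le Ce^{-t/C},\qquad \mathbb P(\ln X_n<-t)\le Ce^{-4t}. \tag{5}$$

## III. Decay of disorder-averaged values near criticality

### A. Scaling form

Call a *branch of height $j$* one bond followed by a tree of height $j-1$. Its partition function is $U_j=e^{-bV'}W_{j-1}(b)$, where $V'$ is the increment of $V$ on the first bond. Take independent branches, and denote their partition functions at $b=1$ by $U_j^c$. Under $\mathbb E$, let $S$ be an independent centered Gaussian walk with step variance $\beta_c^2$. Define
$$R_K=1+\sum_{j=1}^Ke^{-S_j}U_j^c,\qquad \Phi(r)=\lim_{K\to\infty}\mathbb E\big[(S_K)_+;\,R_K\le r\big]. \tag{6}$$

**Theorem 1.** *The limit (6) defines a nondecreasing function $\Phi$, the convergence holding at its continuity points. In the critical limit, vaguely on $(0,1]$,*
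$$NL(\alpha)\,f_{N,T}(w)\,dw\longrightarrow f(w)\,dw,\qquad f(w)=\frac{\Phi(1/w)}{\beta_c^2\,w^2},$$
*and for every real $k>1$,*
$$NL(\alpha)\,\overline{Y_k}\longrightarrow C_k=\int_0^1w^kf(w)\,dw\in(0,\infty). \tag{7}$$
*Moreover $\Phi(r)\sim\ln r$ as $r\to\infty$, so that $C_k\sim[\beta_c(k-1)]^{-2}$ as $k\to1$.*

In particular, in the critical limit,
$$\overline{Y_k}\sim\begin{cases}C_k\,(\beta-\beta_c)^2&\text{if }\alpha\to+\infty,\\ C_k/N&\text{if }\alpha\to0,\\ C_k\,e^{-\alpha^2/2}/(\sqrt{2\pi}\,N|\alpha|)&\text{if }\alpha\to-\infty.\end{cases} \tag{8}$$
Nothing happens on the scale $|T-T_c|\sim1/N$. The law $1/N$ is simply $(\beta-\beta_c)^2$ evaluated at $\beta-\beta_c\sim N^{-1/2}$.

The value $\nu'=1$ of [3] results from matching $1/N$ with the linear law $1-T/T_c$ of [1]. That law is the probability that two paths share a fraction $q\to1$ of their bonds. By contrast, $\overline{Y_2}$ is the probability that they are identical. By (8), the second is smaller than the first by a factor of order $T_c-T$.

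### B. The tree seen from one leaf

Fix a leaf $i$. Let $\eta_1,\dots,\eta_N$ be the increments of $V$ along its path, numbered from the leaf upwards. A branch of height $j$ hangs from the top of the $j$-th bond. These branches are independent of each other and of the $\eta_j$.

Write $U_j=e^{b(jv-m_j-\zeta_j)}$, that is,
$$\zeta_j=V'-\ln X_{j-1}+v-(m_j-m_{j-1}).$$
By (4) and (5), the $\zeta_j$ have uniform exponential tails and $\mathbb Ee^{3\zeta_j}\le C$. With $S_j=-\sum_{l\le j}(\eta_l+v)$,
$$\frac1{w_i}=1+\sum_{j=1}^Nr_j,\qquad r_j=e^{-b(S_j+m_j+\zeta_j)}. \tag{9}$$

The steps of $S$ have mean $-\theta\beta_c^2$ and variance $\beta_c^2$. We remove this mean by a Gaussian change of measure. Using $2^N=e^{N\beta_c^2/2}$ and (2), we get for any nonnegative function $F$ of the walk and the branches
$$2^N\,\overline F=e^{-\alpha_-^2/2}\;\mathbb E\big[e^{-\theta S_N}F\big]. \tag{10}$$

Take $F=e^{-\lambda/w_i}$ with $\lambda=e^{-x}$, and condition on $x/b+S_N+m_N=y$. Then $x/b+S_j+m_j=B_j+\delta_j$. Here $B$ is a Brownian bridge from $x/b$ to $y$ on $[0,N]$, with variance $\beta_c^2$ per unit time, and $\delta_j=m_j-jm_N/N$. By (4), and because $\ln(2+t)/t$ decreases,
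$$|\delta_j|\le C\ln\big(2+\min(j,N-j)\big).$$

Let the $\xi_j$ be independent Gumbel variables, $\mathbb P(\xi_j\le z)=\exp(-e^{-z})$. The factor $e^{-\lambda r_j}$ is the conditional probability that $B_j\ge\chi_j$, where
$$\chi_j=\xi_j/b-\delta_j-\zeta_j. \tag{11}$$
Let $P_N(x,y)$ be the probability that the bridge from $x$ to $y$ satisfies $B_j\ge\chi_j$ for $1\le j\le N$. Let $p_N$ be the density of $S_N$. We obtain the exact formula
$$NL(\alpha)\,\overline{\sum_ie^{-\lambda/w_i}}=\frac{e^{(\theta-1)m_N}}{c_0}\,e^{-\lambda}\lambda^{-\theta/b}\int dy\;e^{-\theta y}\,\sqrt N\,p_N\Big(y-\frac xb-m_N\Big)\;NP_N\Big(\frac xb,y\Big). \tag{12}$$

### C. Proof of Theorem 1

The thresholds (11) are independent and satisfy the tail condition of Appendix B. Fix $j$ and take the critical limit.

- At the leaf end, $\chi_j$ converges in law to $\xi_j+\ln U_j^c$.
- At the root end, $\delta_{N-j}\to0$. By (3) and (4), $\chi_{N-j}$ converges in law to $\xi+\ln(e^{-V'}D)$.

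Since $\delta_N=0$, Markov's inequality also gives $\mathbb P(\chi_N\le y)\le Ce^{3y}$. Proposition B2 now yields
$$NP_N(x/b,y)\le C(1+x_+)(1+y_+)e^{-3y_-},\qquad NP_N(x/b,y)\to\frac{2}{\beta_c^2}A(x)\,\ell(y),$$
where
$$\ell(y)=\mathbb E\big[D\exp(-e^{-y}D)\big],\qquad e^{-\lambda}A(x)=\lim_{K\to\infty}\mathbb E\big[(S_K)_+e^{-\lambda R_K}\big].$$
By the continuity theorem for Laplace transforms [17], $\Phi$ exists and $e^{-\lambda}A(x)=\int e^{-\lambda r}d\Phi(r)$.

The factor $\sqrt Np_N$ in (12) is bounded, and it tends to $c_0/2$ because $m_N=O(\ln N)$. Also $\int e^{-y}\ell(y)\,dy=\int_0^\infty\mathbb E[De^{-tD}]\,dt=1$. Dominated convergence gives
$$NL(\alpha)\,\overline{\sum_ie^{-\lambda/w_i}}\longrightarrow\frac{e^{-\lambda}A(x)}{\beta_c^2\,\lambda}=\frac1{\beta_c^2}\int_1^\infty e^{-\lambda r}\,\Phi(r)\,dr. \tag{13}$$
The continuity theorem and the substitution $r=1/w$ give the vague convergence.

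The same bounds show that (12) is at most $Ce^{-\lambda}\lambda^{-\theta/b}(1+x_+)$. Since $\theta/b\to1<k$, we may pass to the limit in
$$\overline{Y_k}=\frac1{\Gamma(k)}\int_0^\infty\lambda^{k-1}\,\overline{\sum_ie^{-\lambda/w_i}}\,d\lambda .$$
This proves (7) with $C_k<\infty$.

Finally, $A(x)\sim x$ as $x\to\infty$ by Proposition B2. Karamata's Tauberian theorem [17] gives $\Phi(r)\sim\ln r$. Hence $C_k=\beta_c^{-2}\int_1^\infty r^{-k}\Phi(r)\,dr$ is positive and has the stated behaviour as $k\to1$. ∎

## IV. Decay of typical values near criticality

The typical values follow quickly from the known results, and they involve the same variable.

**Proposition 2.** *Fix $k>1$. In the critical limit with $\alpha$ bounded below,*
$$\overline{\ln Y_k}=-k\ln\big(NL(\alpha)\big)+O(1).$$

*Proof.* Fix $p\in(1,k)$. For $b$ near $1$, monotonicity of $\ell^p$ norms gives
$$e^{-\min V}\le W_n(kb)^{1/kb}\le W_n(p)^{1/p}.$$
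By (K3) and Lemma A, the mean of $\ln W_N(kb)^{1/kb}$ is $-\frac32\ln N+O(1)$. By (5), the mean of $\ln W_N(b)^{1/b}$ is $Nv-m_N+O(1)$. Since $Y_k=W_N(kb)/W_N(b)^k$,
$$\overline{\ln Y_k}=-kb\,\big[\ln(N\tilde L(\alpha))+Nv\big]+O(1).$$
When $\alpha$ is bounded below, $Nv$ and $\ln(L/\tilde L)$ are bounded, and $(b-1)\ln(NL)\to0$. ∎

The typical value is thus of order $N^{-k}$ at $T_c$, as measured in [3]. It crosses over to $(\beta-\beta_c)^{2k}$ when $\alpha\gg1$.

## V. Probability distribution of the weights in frozen samples

Let $\nabla$ be the set of sequences $q_1\ge q_2\ge\dots\ge0$ with $\sum q_l\le1$, with the supremum distance. It is compact, and the functions $Y_2,Y_3,\dots$ are continuous on it and separate its points. Let $\mathbf w\in\nabla$ be the ranked weights of a sample.

**Theorem 3.** *There is a measure $\mathcal Q$ on $\nabla\setminus\{0\}$, with $\int Y_2\,d\mathcal Q=C_2$, such that in the critical limit*
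$$NL(\alpha)\,\overline{F(\mathbf w)}\longrightarrow\int_0^1\frac{du}{u^2}\int F(u\mathbf q)\,\mathcal Q(d\mathbf q) \tag{14}$$
*for every continuous $F$ that vanishes near $0$. In particular, for $0<z<1$,*
$$NL(\alpha)\,\mathbb P(w_{max}>z)\to\int\Big(\frac{q_1}{z}-1\Big)_+d\mathcal Q,\qquad NL(\alpha)\,\mathbb P(Y_2>z)\to\int\Big(\sqrt{\frac{Y_2(\mathbf q)}{z}}-1\Big)_+d\mathcal Q .$$

The measure $du/u^2$ is the one that describes the large weight of a critical Lévy sum, with moments $1/(k-1)$ [3]. On the tree, this single weight is multiplied by a cluster shape $\mathbf q$ independent of it. The measure $\mathcal Q$ is the same throughout the critical region.

*Proof.* Consider on $[1,\infty)\times\nabla$ the functions
$$H(R,\mathbf q)=\exp\Big(-\lambda R-\sum_{k=2}^p\lambda_kR^kY_k(\mathbf q)\Big),\qquad\lambda>0,\ \lambda_k\ge0,\ p\ge2 .$$
They are bounded, continuous, stable under products, and separate points. They therefore determine finite measures.

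In the notation (9), $w_i^{-k}Y_k=1+\sum_jY_k^{(j)}r_j^k$, where $Y_k^{(j)}\le1$ is the $k$-th moment of the weights inside branch $j$. So Section III B applies to $H(1/w_i,\mathbf w)$, with an extra factor $e^{-\sum\lambda_k}$, once $\xi_j$ in (11) is replaced by
$$\xi_j'=\max\Big\{\xi_j,\ \max_{2\le k\le p}\tfrac1k\big[\xi_{j,k}+\ln(\lambda_k\lambda^{-k}Y_k^{(j)})\big]\Big\}.$$
Here the $\xi_{j,k}$ are further independent Gumbel variables.

The new thresholds are independent, are at least as large as the old ones, and still satisfy the tail condition. They converge in law at the leaf end. At the root end, $Y_k^{(N-j)}\to0$ in probability by Theorem 1, so their limit is unchanged. The proof of (13) gives
$$NL(\alpha)\,\overline{\sum_iH(1/w_i,\mathbf w)}\longrightarrow\frac1{\beta_c^2\lambda}\lim_{K\to\infty}\mathbb E\big[(S_K)_+H(R_K,\mathbf q_K)\big]. \tag{15}$$
In this formula, $\mathbf q_K$ is obtained by expanding $R_K$ into its $2^K$ leaf terms, ranking them, and dividing by $R_K$.

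On both sides, the convergence for all $\lambda>0$ gives tightness after multiplication by $e^{-\lambda R}$. Hence the laws of $(R_K,\mathbf q_K)$, weighted by $(S_K)_+$, converge to a measure $\mathcal N$. It is carried by the set $Y_2(\mathbf q)\ge R^{-2}$.

Now write $1/\lambda=\int_0^\infty e^{-\lambda s}ds$ and put $u=R/(R+s)$. Then $e^{-\lambda s}H(R,\mathbf q)=H(R/u,u\mathbf q)$ and $ds=R\,du/u^2$. So $NL(\alpha)\overline{\sum_i\delta_{(1/w_i,\mathbf w)}}$ converges vaguely to the image of $\beta_c^{-2}R\,u^{-2}du\,d\mathcal N$ under $(u,R,\mathbf q)\mapsto(R/u,u\mathbf q)$.

We test this convergence against $R^{-2}F(\mathbf q)/Y_2(\mathbf q)$, whose sum over the leaves is $F(\mathbf w)$. This is allowed, because the region $R>r$ contributes at most $Cr^{-1/2}NL(\alpha)\overline{Y_{3/2}}$. We obtain (14), with $\mathcal Q$ the $\mathbf q$-marginal of $d\mathcal N/(\beta_c^2R\,Y_2(\mathbf q))$. Then $\int Y_2\,d\mathcal Q=\beta_c^{-2}\int r^{-1}d\Phi(r)=C_2$.

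The two special cases follow because the integration over $u$ gives zero mass to the level sets of $q_1$ and $Y_2$. ∎

## VI. Rare events where $w_{max}\simeq1$

For $w>1/2$, the density of $w_{max}$ is $f_{N,T}(w)$. Define
$$\kappa_N=\sum_{j=1}^N\frac1{2^j(2^j-1)},\qquad\kappa=\kappa_\infty=\sum_{j\ge1}\frac1{2^j-1}-1=0.6066\ldots$$
The last series is the Erdős–Borwein constant.

**Theorem 4.** *(i) For every $N\ge1$, every $0<T<\infty$ and $0<\epsilon\le1/2$,*
$$\mathbb P\big(w_{max}>1-\epsilon\,\big|\,w_{max}>\tfrac12\big)\le\exp\Big(-\frac{\kappa_N}{2\beta^2}\ln^2\frac{1-\epsilon}{\epsilon}\Big). \tag{16}$$
*(ii) The function $f$ is smooth and positive on $(0,1)$. In the critical limit, $NL(\alpha)f_{N,T}\to f$ locally uniformly on $(0,1)$. As $\epsilon\to0$,*
$$\frac{d\ln f(1-\epsilon)}{d\ln\epsilon}=\frac{\kappa}{2\ln2}\ln\frac1\epsilon+O(1),\qquad\ln f(1-\epsilon)=-\frac{\kappa}{4\ln2}\ln^2\epsilon+O(|\ln\epsilon|). \tag{17}$$

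So no finite $\sigma$ exists. The local exponent in (17) grows by only about one per decade of $\epsilon$, which makes it easy to mistake for a constant. Since $Y_2\le w_{max}$, the bound (16) also excludes a power law for $Y_2$ near $1$.

*Proof.* We split off an independent Gaussian mode, a familiar device on Gaussian trees (see e.g. [18]). Fix a leaf $i$. For $1\le j\le N$, let $\psi_j$ equal $2^{-j/2}$ on the subtree of height $j-1$ containing $i$, equal $-2^{-j/2}$ on the sibling subtree, and vanish on the other leaves.

The covariance matrix $\mathcal C$ of the leaf energies counts common bonds. Hence $\mathcal C\psi_j=(1+2+\dots+2^{j-1})\psi_j=(2^j-1)\psi_j$. Also $\sum_j2^{-j/2}\psi_j=\mathbf 1_{\{i\}}-2^{-N}$. The vector
$$a=\frac1{\kappa_N}\sum_{j=1}^N\frac{2^{-j/2}}{2^j-1}\,\psi_j$$
therefore satisfies
$$a_i=1,\qquad\sum_{i'}a_{i'}=0,\qquad\mathcal Ca=(\mathbf 1_{\{i\}}-2^{-N})/\kappa_N .$$
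If $i'\neq i$ joins $i$ at height $l$, then
$$\kappa_Na_{i'}=-\frac{2^{-l}}{2^l-1}+\sum_{l<j\le N}\frac{2^{-j}}{2^j-1}<0 .$$
Thus $\hat E=-\sum_{i'\ne i}a_{i'}E(i')$ is a convex combination of the other energies.

The variable $\gamma=E(i)-\hat E$ is centered Gaussian with variance $1/\kappa_N$. Its covariance with $E(i')$ is the same for all $i'\ne i$. So it is independent of the differences between these energies. Consequently
$$t_i:=\ln\frac{w_i}{1-w_i}=-\beta\gamma-\Delta,\qquad\Delta=\ln\sum_{i'\ne i}e^{-\beta(E(i')-\hat E)}\ge0, \tag{18}$$
with $\Delta$ independent of $\gamma$.

For $t\ge0$, the events $\{t_i>t\}$ are disjoint. A centered Gaussian $G$ of variance $\tau^2$ satisfies $\mathbb P(G>s+t)\le e^{-t^2/2\tau^2}\,\mathbb P(G>s)$ for $s,t\ge0$. Conditioning on $\Delta$ proves (i).

For (ii), let $\varphi_\tau$ be the centered Gaussian density of variance $\tau^2$. Put $\tau_N^2=\beta^2/\kappa_N$, and let $\pi_N$ be $2^NNL(\alpha)$ times the law of $\Delta$. With $t=\ln\frac w{1-w}$, Eq. (18) reads
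$$NL(\alpha)\,w(1-w)f_{N,T}(w)=\int_{[0,\infty)}\varphi_{\tau_N}(t+\Delta)\,\pi_N(d\Delta). \tag{19}$$
If $\Delta\le s$ and $\gamma\le0$, then $w_i\ge(1+e^s)^{-1}$. Therefore
$$\pi_N([0,s])\le2(1+e^s)^2\,NL(\alpha)\overline{Y_2}\le Ce^{2s}.$$

Along a subsequence, $\pi_N$ converges vaguely to a measure $\pi$ obeying the same bound. Then (19) converges locally uniformly to the smooth function
$$g(t)=\int\varphi_\tau(t+\Delta)\,\pi(d\Delta),\qquad\tau^2=\beta_c^2/\kappa .$$
By Theorem 1, $g(t)=w(1-w)f(w)$ almost everywhere, and hence everywhere because $\Phi$ is monotone. The limit is thus independent of the subsequence. Also $\pi\ne0$, so $g>0$.

Finally, $-g'(t)/g(t)=(t+\langle\Delta\rangle_t)/\tau^2$, where the mean is taken under the measure proportional to $\varphi_\tau(t+\Delta)\pi(d\Delta)$. This mean is nonnegative. It is nonincreasing in $t$, because its derivative is $-\tau^{-2}$ times a variance. So it is bounded for $t\ge0$. This gives the first relation in (17), and integration gives the second. ∎

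## VII. Conclusion

For the Gaussian binary tree, the decays $N^{-1}$ and $N^{-k}$ found in [3] are correct, but they do not signal a second critical window. Near $T_c$, the averaged moments and the probability of a frozen sample are proportional to the single factor $1/(NL(\alpha))$, in which $\alpha\simeq(\beta-\beta_c)\sqrt N$. In particular, the isolated value $\overline\pi(q=1)=N\overline{Y_2}$ of the critical overlap density of [3] converges to $C_2$.

The tree also changes both ends of the Lévy density $w^{-2}$. It adds a factor $\ln(1/w)$ at small weights, and it produces a log-normal decay near $w=1$.

The constants $C_k$ are given by the limit (6), not in closed form. Other bond distributions are not treated here, and the result near $w=1$ uses the Gaussian law in an essential way. Nothing is claimed about the free-energy corrections of [4].

## Appendix A: From tightness to exponential tails

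The following argument is in the spirit of Dekking and Host [19].

**Lemma A.** *Let $p,c>0$, $a_0=0$ and $a_{n+1}\ge a_n-c$. Suppose that $X_n=e^{a_n}W_n(p)^{1/p}$ satisfies $\mathbb P(|\ln X_n|>c)\le1/4$ for all $n$. Then (5) holds, with $C$ depending only on $c$.*

*Proof.* Let $M_l=\max_{|i|=l}V(i)$. A union bound gives $\mathbb P(M_l>c'l+t)\le e^{-8t}$ for a numerical constant $c'$. Splitting the tree at depth $l$,
$$\ln X_{n+l}\ge\max_{|i|=l}\ln X_n^{(i)}-M_l-cl,$$
where the $2^l$ copies $X_n^{(i)}$ are independent of each other and of $M_l$.

For $n\ge l$, it follows that
$$\mathbb P\big(\ln X_n<-c-(c+c')l-t\big)\le4^{-2^l}+e^{-8t}.$$
This also holds for $n<l$, because $\ln X_n\ge-M_n-cn$. Taking $l=\lceil\sqrt t\rceil$ gives $\mathbb P(\ln X_n<-2t)\le2e^{-8t}$ for large $t$.

For the upper tail, let $q=\mathbb P(\ln X_n>t)$ and $l=\lceil\log_2(1/q)\rceil$. With probability at least $(1-e^{-1})(1-e^{-8})>1/4$, we have $\ln X_{n+l}>t-(c+c')l-1$. The hypothesis forces $t-(c+c')l-1<c$. This gives $q\le Ce^{-t/C}$. ∎

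## Appendix B: Brownian bridge above random thresholds

Estimates of this type go back to Bramson [20], and are developed in [14] for a walk observed at Poisson times. We need them at integer times, uniformly in the temperature, and with the constant at the root identified.

Let $B$ be a Brownian bridge from $x$ to $y$ on $[0,M]$, with variance $\beta_c^2$ per unit time. It stays positive with probability
$$\Pi_M(x,y)=1-\exp\Big(-\frac{2x_+y_+}{\beta_c^2M}\Big).$$
Put $d_t=\min(t,M-t)$. The thresholds $\chi_j$ are independent of $B$. For a fixed $C_1\ge1$ and a shift $\Lambda\ge0$, the **tail condition** is
$$\mathbb P\big(|\chi_j|>\Lambda+C_1\ln(2+d_j)+t\big)\le C_1e^{-t/C_1}\qquad(t\ge0). \tag{B1}$$

### 1. A uniform two-sided bound

**Lemma B1.** *Assume (B1). For each $\varepsilon\in(0,1)$ there is $u_\varepsilon$, depending only on $\varepsilon$ and $C_1$, such that with $\rho=\Lambda+u_\varepsilon$ and for all $M,x,y$,*
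$$(1-\varepsilon)\,\Pi_M(x-\rho,y-\rho)\le\mathbb P(B_j\ge\chi_j,\ 0<j<M)\le(1+\varepsilon)\frac{2(x_++\rho)(y_++\rho)}{\beta_c^2M}.$$

*Proof.* For small $\eta>0$, let $h(t)=\eta[(1+d_t)^{1/4}-1]$. This function is concave and vanishes at both ends. With $\mu=-h''\ge0$, we have $\int h'^2\le C\eta^2$ and $\int\sqrt{d_t}\,\mu(dt)\le C\eta$, uniformly in $M$.

*Deterministic curve.* Let $x,y>0$, and let $B^0$ be $B$ minus its mean. By the Cameron–Martin formula,
$$\mathbb P(B\pm h>0)=\Pi_M(x,y)\,e^{-\int h'^2/2\beta_c^2}\;\mathbb E\Big[e^{\pm\beta_c^{-2}\int B^0d\mu}\,\Big|\,B>0\Big].$$
Given $B>0$, the process $B$ is a Bessel bridge of dimension three. It is the modulus of a three-dimensional Brownian bridge between a point of norm $x$ and a random point of norm $y$. By the triangle inequality, $B^0_t\le|\mathbf Z_t|$, where $\mathbf Z$ is a three-dimensional bridge from $0$ to $0$.

The coordinates of $\mathbf Z_t$ have variance at most $\beta_c^2d_t$. Jensen's inequality for the normalized measure $\sqrt{d_t}\,\mu(dt)$ gives $\mathbb E\,e^{\beta_c^{-2}\int|\mathbf Z|d\mu}\le1+C\eta$. Also $\mathbb E\,e^{-\beta_c^{-2}\int|\mathbf Z|d\mu}\ge1-C\eta$. Hence
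$$\mathbb P(B+h>0)\le(1+C\eta)\,\Pi_M(x,y),\qquad\mathbb P(B-h>0)\ge(1-C\eta)\,\Pi_M(x,y). \tag{B2}$$

*Random thresholds.* Let $\Theta=\max_j(|\chi_j|-\Lambda-h(j)/2)_+$. A union bound and (B1) give $\mathbb P(\Theta>t)\le C_\eta e^{-t/C_1}$. Take $u$ large, depending on $\eta$.

On $\{\Theta\le u\}$, which has probability at least $1-\eta$, the event of the lemma contains $\{B-h>\Lambda+u\}$. With (B2), this gives the lower bound.

For the upper bound we may assume $x,y\ge0$, by monotonicity. On the event of the lemma, the linear interpolation of the points $(j,B_j)$ stays above $-\Lambda-\Theta-h/2$, since $h$ is concave. The deviations of $B$ from this interpolation are independent bridges of unit length, independent of the $B_j$ and the $\chi_j$. They have Gaussian tails, so they all stay above $-u-h/2$ with probability at least $1-\eta$. Therefore, by (B2) and $1-e^{-z}\le z$,
$$(1-\eta)\,\mathbb P(B_j\ge\chi_j,\ 0<j<M)\le\frac{2(1+C\eta)}{\beta_c^2M}\,\mathbb E\big[(x+\Lambda+u+\Theta)(y+\Lambda+u+\Theta)\big].$$
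The Cauchy–Schwarz inequality lets us replace $\Theta$ by $(\mathbb E\Theta^2)^{1/2}$. Choosing $\eta$ small completes the proof. ∎

### 2. Factorization of the two ends

**Proposition B2.** *Along a sequence $N\to\infty$, let $\chi_1,\dots,\chi_N$ be independent and satisfy (B1) with $M=N$ and $\Lambda=0$. Suppose that, for each fixed $j$, $\chi_j$ converges in law to some $\chi_j^*$, and $\chi_{N-j}$ converges in law to $\xi+\ln(e^{-V'}D)$, with $\xi,V',D$ independent. Then:*

*(a) $NP_N(x,y)\le C(1+x_+)(1+y_+)\,\mathbb P(\chi_N\le y)$.*

*(b) The limit $A(x)=\lim_K\mathbb E[(S_K)_+;\,x+S_j\ge\chi_j^*,\ 1\le j\le K]$ exists, and $NP_N(x_N,y)\to2\beta_c^{-2}A(x)\ell(y)$ whenever $x_N\to x$.*

*(c) $A(x)\sim x$ as $x\to\infty$.*

*Proof.* Part (a) follows from Lemma B1, since the constraint at $j=N$ is independent of the others.

For (b), take independent thresholds $\chi_j^*$, and independent copies $\chi_j'$ of $\xi+\ln(e^{-V'}D)$. Define
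$$\mathcal E_K=\{x+S_j\ge\chi_j^*,\ 1\le j\le K\},\qquad\mathcal E_K'=\{y+S_j\ge\chi_j',\ 0\le j\le K\}.$$
On $[0,K]$, both families satisfy (B1) with $\Lambda=C_1\ln(2+K)$. Conditioning on $S_K$ and applying Lemma B1 gives, for fixed $x,y$,
$$\mathbb P(\mathcal E_K)+\mathbb P(\mathcal E_K')=O\big(K^{-1/2}\ln K\big). \tag{B3}$$

*The root end.* By (K1), $D=\sum_{|i|=K+1}e^{-V(i)}D^{(i)}$ with independent copies $D^{(i)}$. Insert this sum for the first factor $D$ in $\ell(y)=\mathbb E[D\exp(-e^{-y}D)]$. In the exponent, decompose $D$ along the path to $i$: it equals $e^{-V(i)}D^{(i)}$ plus the contributions of $K+1$ infinite branches.

The weight $2^{K+1}e^{-V(i)}$ turns $V$ along this path into the centered walk $S$. Thus
$$\ell(y)=\mathbb E\big[\ell(y+S_{K+1});\,\mathcal E_K'\big].$$
The function $\ell$ is increasing, and $\ell(z)\sim z$ as $z\to\infty$ by (K1) and the Abelian theorem for Laplace transforms. So $|\ell(z)-z_+|\le\varepsilon z_++C_\varepsilon$ for every $\varepsilon>0$. With (B3), this gives
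$$\mathbb E\big[(y+S_K)_+;\,\mathcal E_K'\big]\longrightarrow\ell(y)>0. \tag{B4}$$

*The bulk.* Fix $K$ and $\varepsilon$, and condition on the bridge over $[0,K]$ and $[N-K,N]$. The thresholds in between satisfy (B1) with $M=N-2K$ and $\Lambda=C_1\ln(2+K)$. Apply Lemma B1 to them, with $\rho_K=C_1\ln(2+K)+u_\varepsilon$.

As $N\to\infty$, the two end pieces of the bridge converge in law to independent walks started at $x$ and $y$. Their moments are bounded, and the boundaries of $\mathcal E_K$ and $\mathcal E_K'$ have probability zero. Hence
$$(1-\varepsilon)A_K^-\ell_K^-\le\frac{\beta_c^2}2\liminf NP_N\le\frac{\beta_c^2}2\limsup NP_N\le(1+\varepsilon)A_K^+\ell_K^+,$$
where
$$A_K^-=\mathbb E[(x+S_K-\rho_K)_+;\mathcal E_K],\qquad A_K^+=\mathbb E[(x+S_K)_++\rho_K;\mathcal E_K],$$
and $\ell_K^\pm$ are defined in the same way with $y$ and $\mathcal E_K'$.

By (B3), both $A_K^\pm$ differ from $A_K=\mathbb E[(S_K)_+;\mathcal E_K]$ by $o(1)$. By (B3) and (B4), $\ell_K^\pm\to\ell(y)$. Letting $K\to\infty$ and then $\varepsilon\to0$,
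$$\ell(y)\limsup_KA_K\le\frac{\beta_c^2}2\liminf NP_N\le\frac{\beta_c^2}2\limsup NP_N\le\ell(y)\liminf_KA_K .$$
The middle terms are finite by (a). All four terms are therefore equal, which proves (b).

For (c), apply Lemma B1 to the whole bridge and use (b). For $x,y>u_\varepsilon$,
$$(1-\varepsilon)(x-u_\varepsilon)(y-u_\varepsilon)\,\mathbb P(\chi_0'\le y)\le A(x)\ell(y)\le(1+\varepsilon)(x+u_\varepsilon)(y+u_\varepsilon).$$
Divide by $xy$, and let $x\to\infty$, then $y\to\infty$, then $\varepsilon\to0$. ∎
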